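# The Price of Mimicking the Hyperanalytic Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperanalytic denoising keeps or kills a wavelet coefficient of a noisy image according to the joint magnitude of that coefficient and those of the image's Riesz or hypercomplex transforms. We ask how closely an estimator can mimic the oracle that knows these magnitudes. For the ordinary oracle and $K$ coefficients the best risk factor is $2\log K$. For the hypercomplex oracle and Daubechies wavelets with $m\ge2$ vanishing moments, the best factor is shown to have exact order $(\log K)^{m/(m+1)}$, uniformly over all images. Hyperanalytic thresholding attains it. The cause is an uncertainty principle: over no range of $n$ can the ordered magnitudes fall faster than $n^{-(m+1)/2}$. The Riesz factor is also bounded by a power of $\log K$ smaller than one. It has the same order as the hypercomplex factor for $m=2$, but a strictly larger exponent for long filters.

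## I. Introduction

This paper concerns the cost of not knowing which wavelet coefficients of a noisy image to keep. Donoho and Johnstone [2] showed that thresholding $K$ coefficients comes within a factor of about $2\log K$ of an oracle that knows their true sizes, and that no estimator does better. Their lower bound uses isolated coefficients just below the universal threshold.

Olhede [1], extending the 1-D method of Olhede and Walden [3], bases each decision on a magnitude that also involves the coefficients of *quadrature components* of the image. These are either its two Riesz Transforms (RTs) or its three HyperComplex Transforms (HCTs). She derives universal thresholds and the risk of one coefficient as a function of its vector of means. If these vectors could be prescribed freely, the cost of mimicking the corresponding oracle would again be of order $\log K$. But they all come from one image. Does this constraint change the cost, and does the choice of components matter?

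The closest statistical work does not address this. Downie and Silverman [4] threshold vectors of multiwavelet coefficients. Fryzlewicz [5] bounds the risk of thresholding one coefficient with the help of another, and obtains near-optimal rates over Besov spaces. Cai [6] mimics a block oracle within a constant, but with blocks whose length grows like $\log K$. Here each decision uses at most four numbers.

Two lines of deterministic work are also related. Chaudhury and Unser [7] bound the spread of the Hilbert transform of a wavelet from above, whereas we need lower bounds for every image. Classical saturation theorems limit the asymptotic rate of nonlinear spline approximation to a fixed smooth function [8], [9], whereas we need a constant that is uniform over images and thresholds. We know of no earlier result of this kind for quadrature components.

We set out the model (section II) and define the oracle (section III-A). We then show that large magnitudes are always accompanied by many moderate ones (section III-B), by transferring the subharmonicity method of Stein and Weiss [10] and Calderón and Zygmund [11] to decimated wavelets. This gives the oracle inequality (section III-C). Two examples give lower bounds for all estimators (section IV). The second separates the RTs from the HCTs, and adapts Wolff's method of constructing harmonic gradients [12]; see also [13], [14]. Theorem 3 collects the results.

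## II. Image Model

### A. Image Structure

We use the white noise form of the model in [1]. A real image $q\in L^2(\mathbb T^2)$, with $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, is observed as
$$dY=q\,dx+\sigma\,dB,$$
where $dB$ is standard Gaussian white noise and $\sigma$ is known. Fourier transforms are $\hat g(f)=\int g(x)e^{-2\pi if\cdot x}dx$.

Let $\phi,\psi$ be a real orthonormal Daubechies pair with $m\ge2$ vanishing moments and any choice of phase [15]. The experiments in [1] have $m=4$. We use three standard facts (see appendix A).

- **(W1)** $\phi$ and $\psi$ are bounded and compactly supported, and $\psi$ is the $m$th derivative of a bounded compactly supported function.
- **(W2)** The real zeros of $\hat\phi$ are the nonzero integers, and each has order exactly $m$.
- **(W3)** $\phi$ and $\psi$ lie in the Besov space $B^{1+\epsilon}_{1,\infty}(\mathbb R)$ for some $\epsilon>0$.

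Put $\Psi^1=\psi\otimes\phi$, $\Psi^2=\phi\otimes\psi$, $\Psi^3=\psi\otimes\psi$ and $\square=[0,1)^2$. The dyadic square $I=2^{-j}(n+\square)$, $n\in\mathbb Z^2$, has level $j\ge0$ and centre $x_I$. For $\xi=(I,u)$ set
$$W_\xi(q)=\int_{\mathbb R^2}q(x)\,2^j\Psi^u(2^jx-n)\,dx .$$
For periodic $q$, squares are taken modulo $\mathbb Z^2$. The mean of $q$ and the $W_\xi(q)$ are then its coordinates in an orthonormal basis. The mean and the levels $j<J$ make up $K=4^J$ coordinates, and $q^J$ denotes the corresponding projection.

Constants in $\lesssim$ may depend on the wavelet, but not on $q$, $\sigma$ or $K$. We write $\langle x\rangle=1+|x|$. Bounds containing $\langle x\rangle^{-A}$ hold for every $A$.

### B. Quadrature Components

Let $q_0=q$. The RTs ($s=\mathrm r$) are the images $q_1,q_2$ given by the multipliers $-if_l/|f|$, taken as zero at the origin. The HCTs ($s=\mathrm h$) are $\mathcal H_1q$, $\mathcal H_2q$ and $\mathcal H_1\mathcal H_2q$, where $\mathcal H_l$ has multiplier $-i\,\mathrm{sgn}f_l$. The label $s=\mathrm c$ means that no components are added.

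We collect the components in a vector $F=vq$, meaning $\hat F=v\hat q$, where
$$v=\Big(1,\frac{-if_1}{|f|},\frac{-if_2}{|f|}\Big)\quad(s=\mathrm r),\qquad
v=\frac{1+\mathrm{sgn}f_1}{\sqrt2}\,\big(1+\mathrm{sgn}f_2,\ 1-\mathrm{sgn}f_2\big)\quad(s=\mathrm h).$$
In both cases the magnitude of [1], without its normalising constant, is given by
$$M_\xi^2=\sum_lW_\xi(q_l)^2=|W_\xi(F)|^2 .$$

### C. The Poisson Extension

Let $\|f\|=|f|$ for $s=\mathrm r$ and $\|f\|=|f_1|+|f_2|$ for $s=\mathrm h$. For $y>0$ define
$$F(x,y)=\sum_{f\in\mathbb Z^2}\hat q(f)v(f)e^{2\pi if\cdot x-2\pi y\|f\|},\qquad G=(\partial_1^mF,\ \partial_2^mF).$$
For the RTs, $F$ is the gradient of a harmonic function of $(y,x_1,x_2)$. For the HCTs, its two entries are holomorphic functions of $(e^{2\pi ix_1-2\pi y},e^{\pm2\pi ix_2-2\pi y})$ in the bidisc.

## III. Estimation

### A. Defining Estimates

The estimate $\tilde q_\lambda$ of [1], without cycle-spinning, keeps the observed mean. At levels $j<J$ it keeps $W_\xi(Y)$ if the observed magnitude is at least $\lambda\sigma$. All other coefficients are set to zero.

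**Definition 1 (The Hyperanalytic Oracle).** The oracle keeps the observed mean, and keeps $W_\xi(Y)$ exactly when the true magnitude exceeds $\sigma$. Its risk is
$$R^{(s)}(q)=\sigma^2+\sigma^2\,\#\{\xi:M_\xi>\sigma\}+\sum_{M_\xi\le\sigma}W_\xi(q)^2 .$$

**Definition 2 (The Price of the Oracle).** $\Pi_K^{(s)}$ is the infimum of those $\Pi$ for which some estimator $\tilde q$ satisfies
$$\mathbb E\|\tilde q-q\|_2^2\le\Pi\,R^{(s)}(q)+\|q-q^J\|_2^2\quad\text{for all }q .$$

The result of [2] is $\Pi_K^{(\mathrm c)}\sim2\log K$. Note that
$$R^{(s)}(q)\le\sigma^2+\sum_\xi\min(M_\xi^2,\sigma^2)\asymp\sum_lR^{(\mathrm c)}(q_l).\tag{1}$$
Our lower bounds use the larger quantity in (1). All our results therefore also hold when the benchmark is the sum of the ordinary ideal risks of the components.

### B. Counting Large Magnitudes

For a nonnegative sequence $a$, let $N_a(t)$ be the number of entries exceeding $t$. Set
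$$k_{\mathrm h}=0,\qquad k_{\mathrm r}=m-2,\qquad p_s=\frac{2}{m+k_s+1}.$$
For $I$ of level $j$ let $I^*=\bar I\times[2^{-j},2^{1-j}]$, and define
$$w_I=\max_uM_{(I,u)},\qquad a_I^{(k)}=2^{-j(m+k+1)}\sup_{I^*}|\nabla^kG| .$$
Here $\nabla^k$ is the full tensor of $k$th derivatives in $(x,y)$. The first lemma shows that magnitudes and derivatives control each other, although the wavelet transform is decimated.

**Lemma 1 (Magnitudes and Derivatives).** *If $(a,b)$ is $(a^{(k)},w)$ with $0\le k\le k_s$, or is $(w,a^{(0)})$, then for some constant $C$ and all $t>0$,*
$$N_a(Ct)\lesssim\sum_{b_I>t}(b_I/t)^{p_s/2}.$$

*Proof:* See appendix A.

Let $P_y$ be the positive kernel on $\mathbb T^2$ with Fourier coefficients $e^{-2\pi y\|f\|}$.

**Lemma 2 (Counting under Poisson Majorisation).** *Let $U\ge0$ be continuous on $\mathbb T^2\times(0,\infty)$, with $U(\cdot,y+y')\le P_y*U(\cdot,y')$ for all $y,y'>0$. Let $0<\gamma<2$ and $c_I=2^{-j\gamma}\sup_{I^*}U$. Then*
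$$N_c(\tau t)\le C_\gamma\,\tau^{-2/\gamma}N_c(t)\qquad(t>0,\ \tau\ge1).$$

*Proof:* See appendix B.

**Theorem 1 (Uncertainty Principle for Magnitudes).** *For $s=\mathrm r,\mathrm h$, every image $q$, every $t>0$ and every $\tau\ge1$,*
$$N_M(\tau t)\lesssim\tau^{-p_s}N_M(t).$$

*Proof:* See appendix B.

Equivalently, the ordered magnitudes satisfy $M_{(n)}\gtrsim(n'/n)^{1/p_s}M_{(n')}$ whenever $n'\le n$. No such bound holds without quadrature components, as a single wavelet shows.

### C. Risk Calculations

**Theorem 2 (Oracle Inequality).** *For $s=\mathrm r,\mathrm h$, $K\ge4$, $2\log K\le\lambda^2\le6\log K$ and every $q$,*
$$\mathbb E\|\tilde q_\lambda-q^J\|_2^2\lesssim(\log K)^{1-p_s/2}R^{(s)}(q)+\sigma^2K\lambda^4e^{-\lambda^2/2}.$$

*Proof:* See appendix C.

Both universal thresholds of [1] lie in this range, and for them the last term is $O(\sigma^2\log^2K)$. The slightly larger choice
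$$\lambda^2=2\log K+4\log\log K\tag{2}$$
makes it $O(\sigma^2)$, so that $\Pi_K^{(s)}\lesssim(\log K)^{1-p_s/2}$.

## IV. Examples

To obtain lower bounds we hide one feature at an unknown position. For a function on $\mathbb R^2$ write
$$[F]_p=\sum_{n\in\mathbb Z^2}\|F\|^p_{L^2(n+\square)}.$$

**Definition 3 (Features).** Let $0<p<1$. A *$p$-feature* is a nonzero real $b\in L^2(\mathbb R^2)$ such that:

1. $[vb]_p<\infty$, and $\hat b$ vanishes at the discontinuities of $v$;
2. its magnitudes at levels $j\ge0$ satisfy $\sup_tt^pN_M(t)<\infty$, and $\sum_\xi2^{\delta j}M_\xi<\infty$ for some $\delta>0$.

**Proposition 1 (A Hidden Feature).** *If a $p$-feature exists for the components $s$, then $\Pi_K^{(s)}\gtrsim(\log K)^{1-p/2}$ for large $K$.*

*Proof:* See appendix C.

The first example is a smooth patch of texture. Take a real $b\ne0$ with $\hat b\in C_c^\infty$ supported off the coordinate axes. Then $vb$ is a Schwartz function, and (W1) gives $M_\xi\lesssim2^{-j(m+1)}\langle x_I\rangle^{-A}$. Each unit square contains $4^j$ squares of level $j$. Hence $b$ is a $2/(m+1)$-feature for both sets of components.

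For the HCTs this matches Theorem 2. The RTs admit features that are sparser than any smooth one.

**Proposition 2 (A Sparser Riesz Feature).** *There is an $m_0$ such that, for every $m\ge m_0$, the RTs admit a $p$-feature with $p<2/(m+1)$.*

*Proof:* See appendix D.

Theorem 2 and the two propositions give the main result.

**Theorem 3 (The Price of the Oracle).** *Let $m\ge2$ and $K\to\infty$.*

*(a) For the HCTs,*
$$\Pi_K^{(\mathrm h)}\asymp(\log K)^{m/(m+1)},$$
*and hypercomplex thresholding at (2) attains this order.*

*(b) For the RTs,*
$$(\log K)^{m/(m+1)}\lesssim\Pi_K^{(\mathrm r)}\lesssim(\log K)^{(2m-2)/(2m-1)}.$$
*In particular $\Pi_K^{(\mathrm r)}\asymp(\log K)^{2/3}$ when $m=2$.*

*(c) For each $m\ge m_0$ there is an $\epsilon>0$ with $\Pi_K^{(\mathrm r)}\gtrsim(\log K)^{\epsilon}\,\Pi_K^{(\mathrm h)}$.*

For the filter used in [1], the hypercomplex exponent is $4/5$, and the Riesz exponent lies between $4/5$ and $6/7$.

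## V. Conclusions

The isolated coefficients that force the factor $2\log K$ cannot occur among hyperanalytic magnitudes. The price of the hyperanalytic oracle is therefore at most a fractional power of $\log K$, and for the HCTs we have found its exact order.

The gain is a property of the magnitudes, and does not by itself rank hyperanalytic above ordinary thresholding. The proof uses the continuous image, with the oracle acting at all levels; we make no claim for an oracle confined to a pixel grid. Haar wavelets are not treated. The exact Riesz exponent for $m\ge3$ and the least possible $m_0$ remain open.

## Appendix A: Magnitudes and the Poisson Extension

### The Wavelet Facts

(W1) follows from the vanishing moments. The scaling filter's frequency response vanishes only at half-integers, to order exactly $m$, so the product formula for $\hat\phi$ gives (W2).

For $m\ge3$, $\phi$ has $L^2$-Sobolev regularity greater than one [15, Ch. 7], [16]. With compact support this gives (W3). For $m=2$ the response is $(\frac{1+z}2)^2(\alpha+\beta z)$, where $z=e^{-2\pi if}$ and $|\alpha|+|\beta|=\sqrt3$. Iterating the refinement equation $k$ times bounds the $L^1$ norm of the second difference of $\phi$ at step $2^{-k}$ by $C(\sqrt3/4)^k$. Since $4/\sqrt3>2$, (W3) follows.

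### Proof of Lemma 1

*Step 1: Reduction.* Write $p=p_s$. It suffices to prove $a_I\le\sum_{I'}T(I,I')b_{I'}$ for a nonnegative matrix with
$$\sup_I\sum_{I'}T(I,I')\lesssim1,\qquad\sup_{I'}\sum_IT(I,I')^{p/2}\lesssim1.\tag{3}$$
Indeed, the entries $b_{I'}\le t$ then contribute $O(t)$ to each $a_I$. The other entries are handled by Markov's inequality and the subadditivity of $x^{p/2}$.

In both cases below, $I$ has level $j$, $I'$ runs over the squares of the plane of levels $j+i$ with $i\ge0$, and
$$T(I,I')\lesssim2^{-i}\langle2^j(x_{I'}-x_I)\rangle^{-A}.\tag{4}$$
This implies the second condition in (3). Reduction modulo $\mathbb Z^2$ preserves both conditions. Since $v$ is homogeneous of degree zero, rescaling reduces each estimate to $I=\square$, for images of period $2^j$.

*Step 2: Smooth multipliers.* There is a matrix $D(f)$, linear in $f$, with $D(f)v(f)=\|f\|v(f)$. For the HCTs it is $\mathrm{diag}(f_1+f_2,f_1-f_2)$. For the RTs it is
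$$D(f)(z_0,z_1,z_2)=(if_1z_1+if_2z_2,\ -if_1z_0,\ -if_2z_0).$$

There is also a Schwartz matrix $E$ with $E(f)v(f)=e^{-2\pi\|f\|}v(f)$. For the RTs take $E=\zeta e^{-2\pi D}+(1-\zeta)e^{-2\pi|f|}\mathrm{Id}$, with $\zeta\in C_c^\infty$ equal to one near zero. For the HCTs take $E=\mathrm{diag}(\varepsilon(f_1)\varepsilon(f_2),\varepsilon(f_1)\varepsilon(-f_2))$, where $\varepsilon$ is Schwartz and $\varepsilon(t)=e^{-2\pi t}$ for $t\ge0$.

*Step 3: Bounding $a^{(k)}$ by $w$.* Fix $(x,y)\in\square^*$. By step 2, each entry of $\nabla^k\partial_1^mF(x,y)$ equals $\sum_f\hat q(f)\,v(f)\cdot\eta(f)$. Here the dot product is bilinear, and $\eta$ is $f_1^m$ times a Schwartz vector. All Schwartz bounds below are uniform in $(x,y)$.

We shall change $\eta$, without changing $v\cdot\eta$, so that the associated test function is orthogonal to the scaling functions. Put
$$B(f)=\sum_{n\in\mathbb Z}\eta(f_1+n,f_2)\,\hat\phi(f_1+n).$$
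This is smooth, periodic in $f_1$, and Schwartz in $f_2$. By (W2) and the factor $f_1^m$, it vanishes to order $m$ on $f_1\in\mathbb Z$.

On $|f_1|\le1$ we split $B=B_++B_-$ with $v^\pm\cdot B_\pm=0$, where $v^\pm=v(f_1\pm2,f_2)$. For the HCTs $v^-=0$, so take $B_-=B$. For the RTs let $V^\pm$ be the second entry of $v^\pm$, and take
$$B_-=\frac{v^+\cdot B}{V^+-V^-}\,(-V^-,1,0).$$
As $|V^+-V^-|\ge2/(3+|f_2|)$, both parts keep the smoothness, decay and vanishing of $B$.

Choose $\chi\in C_c^\infty(-1,1)$ with $\sum_n\chi(\cdot+n)=1$, and define
$$\eta_\pm(f_1\pm2,f_2)=\frac{\chi(f_1)B_\pm(f)}{\hat\phi(f_1\pm2)},$$
with $\eta_\pm=0$ elsewhere. By (W2) these are Schwartz functions. Then $\tilde\eta=\eta-\eta_+-\eta_-$ satisfies
$$v\cdot\tilde\eta=v\cdot\eta,\qquad\sum_n\tilde\eta(f_1+n,f_2)\hat\phi(f_1+n)=0 .$$

Let $g(z)=\int\tilde\eta(f)e^{-2\pi if\cdot z}df$. By the first identity our entry equals $\int F\cdot g$. By the second, $g$ is orthogonal to all integer translates of $\phi\otimes\phi$. So $g$ expands in wavelets of levels $i\ge0$, and by (W1) its coefficients are $O(2^{-i(m+1)}\langle x_{I'}\rangle^{-A})$. The level-$i$ part of $g$ is $O(2^{-im}\langle z\rangle^{-A})$, so we may integrate term by term against $F$.

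The same argument applies to $\partial_2^mF$ with the coordinates exchanged. The only change is for the HCTs, where we take $B_-=(B^1,0)$ and $B_+=(0,B^2)$. This works because the first entry of $v$ vanishes for $f_2<0$ and the second for $f_2>0$. We obtain
$$a^{(k)}_\square\lesssim\sum_{i\ge0}\ \sum_{I'\text{ of level }i}2^{-i(m+1)}\langle x_{I'}\rangle^{-A}w_{I'} .$$
Thus (4) holds. The row sum is $O(\sum_i2^{i(1-m)})$, which is finite since $m\ge2$.

*Step 4: Bounding $w$ by $a^{(0)}$.* Split $\Psi^u=\sum_{i\ge0}\Psi_i$ into Littlewood–Paley pieces, with $\Psi_0$ the low-pass piece. By (W3), $\sum_i2^i\|\Psi_i\|_1<\infty$. By (W1), $|\Psi_i(z)|\lesssim\langle z\rangle^{-A}$ uniformly in $i$.

On a fixed annulus, $\hat F$ is recovered from $\hat G(\cdot,1)=(\hat G^1,\hat G^2)$ by the smooth formula
$$\hat F=e^{2\pi D(f)}\,\frac{f_1^m\hat G^1+f_2^m\hat G^2}{(2\pi i)^m(f_1^{2m}+f_2^{2m})}.$$
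Cutting off and dilating gives a Schwartz matrix $\Theta$ such that, for $i\ge1$,
$$\Big|\int F\Psi_i\Big|\le2^{-im}\int|G(z,2^{-i})|\,\omega_i(z)\,dz,\qquad\omega_i=|4^i\Theta(2^i\cdot)|*|\Psi_i|.$$
For $i=0$, use (W1) to move $m$ derivatives in one coordinate onto $F$, and then apply a cut-off version of $e^{2\pi D(f)}$. This gives the same inequality with a rapidly decreasing $\omega_0$.

On a square $I'$ of level $i$ we have $|G(z,2^{-i})|\le2^{i(m+1)}a^{(0)}_{I'}$. We may therefore take $T(\square,I')=2^i\int_{I'}\omega_i$, summed over $u$. Since $\omega_i\lesssim\langle z\rangle^{-A}$, (4) holds. The row sum is $O(1+\sum_i2^i\|\Psi_i\|_1)$. ∎

## Appendix B: Counting

### Proof of Lemma 2

We may assume $t=1$ and $n=N_c(1)<\infty$. Let $D_j$ be the union of the $n_j$ squares of level $j$ with $c_I>1$, and let $U_j=U(\cdot,2^{-j})$. Then
$$U_j\le2^{j\gamma}+1_{D_j}\,P_{2^{-j-1}}*U_{j+1}.$$

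For $(x,y)\in I^*$, start from $U(x,y)\le P_{y-2^{-j-1}}*U_{j+1}(x)$ and iterate. The iteration ends because $D_j$ is eventually empty. Dropping all but the last indicator in each term gives
$$c_I\le2^\gamma\Big(1+\sum_{k\ge1}2^{k\gamma}\beta_k(I)\Big),\qquad\beta_k(I)=\sup_{(x,y)\in I^*}P_{y-2^{-j-k}}*1_{D_{j+k}}(x)\le1 .$$

The heights $y-2^{-j-k}$ lie in $[2^{-j-1},2^{1-j}]$. The explicit form of either Poisson kernel therefore gives $\beta_k(I)\lesssim4^j\int_IP_{2^{-j}}*1_{D_{j+k}}$. Summing over the squares of all levels,
$$\sum_I\beta_k(I)\lesssim\sum_j4^j\,4^{-j-k}n_{j+k}\le4^{-k}n .$$

The claim is trivial for bounded $\tau$. For large $\tau$, take the largest $k_1$ with $2^\gamma\sum_{k=0}^{k_1}2^{k\gamma}\le\tau/2$, so that $2^{k_1\gamma}\asymp\tau$. By Markov's inequality and $\gamma<2$,
$$N_c(\tau)\lesssim\tau^{-1}\sum_{k>k_1}2^{k(\gamma-2)}n\lesssim4^{-k_1}n\asymp\tau^{-2/\gamma}n.\qquad∎$$

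### Proof of Theorem 1

Write $p=p_s$ and $N_k=N_{a^{(k)}}$. Since $N_w\le N_M\le3N_w$, by scaling it suffices to show that
$$\Lambda:=\sup_{t\ge1}t^pN_w(t)\lesssim N_w(1).$$
We have $\Lambda<\infty$ because $w\in\ell^2$. Put $X=(\Lambda N_w(1))^{1/2}$.

If the $n$th largest entry of $w$ exceeds one, it is at most $(\Lambda/n)^{1/p}$. Hence $\sum_{w_I>1}w_I^{p/2}\le2X$. Lemma 1 then gives a constant $C_1$ with $N_k(C_1)\lesssim X$ for $0\le k\le k_s$. We claim that
$$N_k(t)\lesssim Xt^{-p}\qquad(t\ge C_1,\ 0\le k\le k_s).\tag{5}$$

*The case $k=k_s$.* For the HCTs, let $U$ be the sum of the $1/m$th powers of the moduli of the entries of $G$. Each term is subharmonic in each variable of the bidisc.

For the RTs, let $U=\sum_l|\nabla^{m-2}\partial_l^mF|^{1/m}$. The theorem of [11] states that $|\nabla^k\Phi|^\rho$ is subharmonic when $\Phi$ is harmonic in a domain of $\mathbb R^d$, $k\ge1$ and $\rho\ge(d-2)/(d-2+k)$. We apply it with $d=3$ and $k=m-1$. Also $U$ is bounded on each half-space $y\ge y'>0$.

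In both cases, therefore, $U$ satisfies the hypothesis of Lemma 2. Take $\gamma=(m+k_s+1)/m<2$. Then $c_I\asymp(a_I^{(k_s)})^{1/m}$ and $2/(m\gamma)=p$, which gives (5).

*From $k+1$ to $k<k_s$.* Let $\mu=m+k+1$, so that $p\mu<2$. Choose $\vartheta<2^{-\mu}$ with $\vartheta^{-p}<4$.

The boxes of $I$ and its four children form a convex set. On it the oscillation of $\nabla^kG$ is at most $C2^{j\mu}$ times the largest of the five values of $a^{(k+1)}$. Hence there is a small $c\in(0,1)$ for which $a_I^{(k)}>t$ forces one of two outcomes: one of those five values exceeds $ct$, or all four children have $a^{(k)}>\vartheta t$. Thus
$$N_k(t)\le2N_{k+1}(ct)+\tfrac14N_k(\vartheta t).$$
Use this for $t\ge C_1/\min(c,\vartheta)$, and use $N_k(C_1)\lesssim X$ for smaller $t$. The finite number $\Lambda_k=\sup_{t\ge C_1}t^pN_k(t)$ then satisfies $\Lambda_k\le CX+\frac14\vartheta^{-p}\Lambda_k$. This proves (5).

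Finally, Lemma 1 and (5) with $k=0$ give $N_w(Ct)\lesssim Xt^{-p}$ for $t\ge C_1$. So $\Lambda\lesssim N_w(1)+X\le2X$, and hence $\Lambda\lesssim N_w(1)$. ∎

## Appendix C: Risk Calculations

### Proof of Theorem 2

Take $\sigma=1$, and write $p=p_s$ and $R=R^{(s)}(q)\ge1$. At an index $\xi$ we observe $\theta+Z$, where $\theta=(W_\xi(q_l))_l$ and $|\theta|=M_\xi$.

The modulus $|\hat\Psi^u|$ is even in each coordinate, while the product of two distinct quadrature multipliers (counting the identity) is odd in some coordinate. So the $Z_l$ are independent Gaussians of variance at most one. Comparison with $\chi^2_4$ gives
$$\mathbb E\,|Z|^21\{|Z|\ge t\}\le H(t):=4e^{-t^2/2}(1+t^2/2+t^4/8).$$
The risk of the coefficient is
$$\theta_0^2\,\mathbb P(|\theta+Z|<\lambda)+\mathbb E\,Z_0^21\{|\theta+Z|\ge\lambda\}.\tag{6}$$

*Indices with $M_\xi>1$.* Here (6) is $O(\min(M_\xi^2,\lambda^2))$, since for $M_\xi\ge2\lambda$ its first term is at most $M_\xi^2\,\mathbb P(|Z|\ge M_\xi/2)\le16$. By Theorem 1,
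$$\sum_{M_\xi>1}\min(M_\xi^2,\lambda^2)=N_M(1)+\int_1^\lambda2tN_M(t)\,dt\lesssim\lambda^{2-p}R.\tag{7}$$

*Indices with $M_\xi\le1$.* The first terms of (6) sum to at most $R$. The second term is at most $H(\lambda-M_\xi)$, so the indices with $M_\xi\le1/\lambda$ contribute $O(K\lambda^4e^{-\lambda^2/2})$.

It remains to count the indices with $1/\lambda<M_\xi\le1$. Theorem 1 gives $\max M_\xi\lesssim R^{1/p}$. Using (7) with this bound in place of $\lambda$ gives $\sum_{M_\xi>1}M_\xi^2\lesssim R^{2/p}$. Hence
$$\sum_\xi M_\xi^2\le4\sum_\xi W_\xi(q)^2\lesssim R^{2/p}.$$
The number of remaining indices at levels $j<J$ is thus at most
$$\min(K,C\lambda^2R^{2/p})\lesssim K^{1-p/2}\lambda^pR.$$
Each contributes at most $H(\lambda-1)\le K^{-1+o(1)}$, so their total is $O(R)$. The mean contributes $1\le R$. ∎

### Proof of Proposition 1

Constants here may depend on $b$. We first record a bound for coarse levels. For $F$ on $\mathbb R^2$, $n\in\mathbb Z^2$ and $1\le i\le j$,
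$$\sum_{\xi\text{ of level }j-i}\big|W_\xi\big(2^jF(2^j\cdot-n)\big)\big|^p\lesssim2^{-ip}[F]_p.\tag{8}$$
To see this, cut $F$ into unit squares. After rescaling, each piece meets $O(1)$ wavelets of level $j-i$, and these are bounded by $C2^{j-i}$.

Normalise $\|b\|_2=1$. Let $j_0=\lfloor J/2\rfloor$ and $\alpha^2=(\log K)/12$. Let $q_{(n)}$ be the periodisation of $\alpha\sigma2^{j_0}b(2^{j_0}\cdot-n)$. By condition 1 of Definition 3, periodisation commutes with $v$. It adds together the coefficients whose squares agree modulo $\mathbb Z^2$.

The function $\min(t,1)$ is subadditive. Condition 2 at levels $j\ge j_0$, and (8) at the coarser levels, therefore give
$$\sum_\xi\min(M_\xi^2/\sigma^2,1)\le\sum_\xi\min(M_\xi/\sigma,1)\lesssim\alpha^p .$$
By (1), $R^{(s)}(q_{(n)})\lesssim\alpha^p\sigma^2$. Condition 2 also gives
$$\|q_{(n)}-q_{(n)}^J\|_2\lesssim\alpha\sigma2^{-\delta J/2}=o(\sigma).$$

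Write $b=b'+b''$, where $b'$ is the restriction of $b$ to a large square and $[b'']_1\le0.1$. Let $d$ be a power of two exceeding the side of that square, and take $n\in d\mathbb Z^2/2^{j_0}\mathbb Z^2$. For large $K$ this gives at least $K^{1/3}$ images. Their norms are at most $1.1\alpha\sigma$, and their mutual distances are at least $(0.9\sqrt2-0.2)\alpha\sigma>\alpha\sigma$.

Each resulting law has Kullback–Leibler divergence at most $\alpha^2$ from pure noise. By Fano's inequality, any test between them has maximal error probability at least
$$1-\frac{\alpha^2+\log2}{\log K^{1/3}}\ge\frac12$$
for large $K$. Every estimator thus has risk at least $\alpha^2\sigma^2/8$ at some $q_{(n)}$. Hence $\Pi_K^{(s)}\gtrsim\alpha^{2-p}$. ∎

## Appendix D: The Riesz Feature

Two ideas here are Wolff's [12]: lowering the mean logarithm of a harmonic gradient by a perturbation, and repeating such corrections at finer scales. We need corrections with spectrum in a cone, so that $\partial_1^mF$ and $\partial_2^mF$ can be changed almost independently.

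Let $\Gamma\subset\mathbb R^2\setminus\{0\}$ be an open symmetric cone. Let $\mathcal S(\Gamma)$ consist of the real $g$ with $\hat g\in C_c^\infty(\Gamma)$, and put $\mathcal S_0=\mathcal S(\mathbb R^2\setminus\{0\})$. Let $S$ be either the Riesz operator $v$ or $\mathcal G=(\partial_1^mv,\partial_2^mv)$. For $0<\rho\le1$, and $e$ in $\mathbb R^3$ or $\mathbb R^6$ respectively, define
$$Q(e)=\inf_{g\in\mathcal S(\Gamma)}\int_{\mathbb R^2}|e1_\square+Sg|^\rho .$$
This is an analogue of the quasiconvex envelope. It is subadditive, with $Q(te)=|t|^\rho Q(e)$ and $|Q(e)-Q(e')|\le|e-e'|^\rho$. In particular its zero set is a subspace. We also have
$$Q(e)\le\int_{\mathbb R^2}Q(e1_\square+Sg),\qquad Q(e)\le\int_\square Q(e+Sg^0),\tag{9}$$
for $g\in\mathcal S(\Gamma)$ and real trigonometric polynomials $g^0$ with frequencies in $\Gamma\cap\mathbb Z^2$.

For the first inequality, note that $\inf_g\int|\Xi+Sg|^\rho\le\int Q(\Xi)$ for dyadic step functions $\Xi$, by scaling and subadditivity. By density this extends to all $\Xi\in L^\rho$.

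For the second, apply the first to $g=n^{-\deg S}\chi(x)g^0(nx)$, with $\chi$ real, $\hat\chi\in C_c^\infty$ and $n$ a large integer. Then
$$Sg=\chi(x)(Sg^0)(nx)+O(n^{-1}\langle x\rangle^{-A}).$$
Let $n\to\infty$, and then let $\chi\to1_\square$ in $L^\rho$.

**Lemma 3 (Corrections in a Cone).** *For $S=v$ and $\Gamma=\{|f_2|<|f_1|/2\}$, there is a $\rho>0$ with $Q\equiv0$.*

*Proof:* Write $e=(t,z)$ with $z\in\mathbb R^2$, and let $e_0=(1,0,0)$. Take $\rho<1/4$ and put $Q_1=Q(e_0)/(1-\pi^2\rho^2/2)$.

*Inside a wedge.* For $f\in\Gamma\cap\mathbb Z^2$ and $\omega=f/|f|$, the operator $v$ maps $\cos(2\pi f\cdot x)$ to $(\cos(2\pi f\cdot x),\omega\sin(2\pi f\cdot x))$. By (9), $Q$ is subharmonic on every plane parallel to the span of $e_0$ and $(0,\omega)$.

On the span itself, write $Q=|e|^\rho k(\vartheta)$ in polar coordinates. Then $k''+\rho^2k\ge0$ in distributions. If $k$ has its maximum $\bar k$ at $\vartheta_0$, the function $k+\rho^2\bar k(\vartheta-\vartheta_0)^2/2$ is convex and has a horizontal supporting line there. So $k\ge(1-\pi^2\rho^2/2)\bar k$. By continuity,
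$$Q(e)\le Q_1|e|^\rho\quad\text{on the wedge }|z_2|\le|z_1|/2.\tag{10}$$

*Outside the wedge.* Let $e=(1,z)$ with $|z_1|<2\eta$, where $\eta=|z_2|$ is small. Keeping $z_2$ fixed, run a planar Brownian motion $Z$ from $e$ until the time $T$ at which $|z_1|=2\eta$. By subharmonicity, (10) and Dynkin's formula,
$$Q(e)\le Q_1\Big(|e|^\rho+\tfrac12\,\mathbb E\int_0^T\Delta|Z|^\rho\Big),\qquad\Delta|e|^\rho=\rho|e|^{\rho-4}\big(\rho(t^2+z_1^2)+2\eta^2\big).$$
This Laplacian is $O(\rho(\rho+\eta^2))$ where $t\ge1/2$, and is at most $3\rho\eta^{-2}$ everywhere. We have $\mathbb ET\le4\eta^2$, and the expected time spent in $t<1/2$ is $O(\eta^2\exp(-c/\eta))$. Together with (10) and homogeneity, this gives, for all $e$ near $e_0$,
$$Q(e)\le Q_1\big(|e|^\rho+C\rho(\rho+|z|^4)\big),\tag{11}$$
with $C$ independent of $\rho$.

*Three waves.* Let $g^0=\epsilon\sum_{a=1}^3\cos(2\pi f^a\cdot x)$, with frequencies $(3,1)$, $(3,-1)$ and $(-6,0)$. Let $\omega_a$ be their unit directions, and put $\Sigma=\sum_{a<b}\omega_a\cdot\omega_b$. For $(t,z)=vg^0$,
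$$\log|(1+t,z)|=t-\tfrac12(t^2-|z|^2)+\tfrac13(t^3-3t|z|^2)+O(\epsilon^4).$$
The first two terms have mean zero. The means of $t^3$ and $t|z|^2$ are $3\epsilon^3/2$ and $-\Sigma\epsilon^3/2$. Hence (9) and (11) give
$$Q(e_0)\le Q(e_0)\Big(1+\tfrac12\rho\epsilon^3(1+\Sigma)+O(\rho\epsilon^4+\rho^2)\Big).$$
Here $1+\Sigma=9/5-6/\sqrt{10}<0$. Choosing first $\epsilon$ and then $\rho$ small forces $Q(e_0)=0$. By (10), $Q$ vanishes on the wedge, which spans $\mathbb R^3$. ∎

**Lemma 4 (Correcting Both Derivatives).** *For large $m$, $p_0=2/(m+1)$ and every $e\in\mathbb R^6$,*
$$\inf_{g\in\mathcal S_0}\int|e1_\square+\mathcal Gg|^{p_0}=0.$$

*Proof:* Fix $\rho$ and $\Gamma$ from Lemma 3. For each basis vector $e$ of $\mathbb R^3$ choose $g\in\mathcal S(\Gamma)$ with $\int|e1_\square+vg|^\rho<1/24$. In multiplier notation,
$$\mathcal G(\partial_1^{-m}g)=\big(vg,\ (f_2/f_1)^mvg\big).$$
The second block tends to zero in the Schwartz topology as $m\to\infty$. Exchanging the coordinates deals with the other three basis vectors of $\mathbb R^6$.

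So for large $m$ the envelope $Q$ of $\mathcal G$ on $\mathcal S_0$ has $Q^*:=\sup_{|e|=1}Q(e)\le1/2$. The first inequality in (9) gives $Q^*\le(Q^*)^2$, and so $Q^*=0$.

Periodising near-minimisers gives trigonometric polynomials $g^0$ with $\int_\square|e+\mathcal Gg^0|^\rho$ arbitrarily small. Once $p_0\le\rho$, Jensen's inequality gives the same with exponent $p_0$. Now apply the second inequality in (9) with that exponent. ∎

### Proof of Proposition 2

Take $m$ as in Lemma 4, and let $p=p_0-\delta$ for a small $\delta>0$ chosen below. Sequences are indexed by the $\xi=(I,u)$ of the plane with level $j\ge0$. Put
$$\mathbf W(g)=(W_\xi(vg))_\xi,\qquad\|z\|_\delta=\sum_\xi2^{\delta j}|z_\xi|^p .$$
By (W1) and integration by parts, there are linear maps $L_u:\mathbb R^6\to\mathbb R^3$ such that, for each $g\in\mathcal S_0$,
$$\mathbf W_\xi(g)=2^{-j(m+1)}\big(L_u\,\mathcal Gg(x_I)+O(2^{-j}\langle x_I\rangle^{-A})\big).\tag{12}$$

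Define the *tail* $\tau(e,I)$ to have entry $2^{-j'(m+1)}L_ue$ at each $(I',u)$ with $I'\subseteq I$ of level $j'$, and zero entries elsewhere. For $I$ of level $j$, define its *cost* as
$$\kappa(e,I)=2^{\delta j}\big(2^{-j(m+1)}|e|\big)^p .$$

*Step 1: Decomposition into tails.* Let $\Xi=e1_\square+\mathcal Gg$ with $g\in\mathcal S_0$, and fix a level $j_1$. Put $e_I=\Xi(x_I)$ at level $j_1$, and $e_I=\Xi(x_I)-\Xi(x_{\mathrm{parent}(I)})$ at finer levels. At those finer levels $|e_I|\lesssim2^{-j}\langle x_I\rangle^{-A}$. Telescoping and (12) give
$$\tau(e,\square)+\mathbf W(g)=z+\sum_I\tau(e_I,I),\tag{13}$$
where $|z_\xi|\lesssim2^{-j(m+2)}\langle x_I\rangle^{-A}$, with a constant depending on $e$, $g$ and $j_1$. Both $\|z\|_\delta$ and the total cost are finite when $(m+2)p>2+\delta$, which holds for small $\delta$.

At $\delta=0$ the total cost is
$$\sum_{I\text{ of level }j_1}|I|\,|\Xi(x_I)|^{p_0}+O(2^{-j_1p_0}),$$
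and this tends to $\int|\Xi|^{p_0}$ as $j_1\to\infty$. For the six basis vectors $e$, choose $g$ by Lemma 4, then $j_1$ large, and then $\delta\in(0,p)$ small, so that each total cost is at most $1/12$. By linearity, every $e\in\mathbb R^6$ then has a decomposition (13) of total cost at most $|e|^p/2$.

*Step 2: Removing a tail.* For $I=2^{-j}(n+\square)$, replace $g$ by $g'=2^{-jm}g(2^j\cdot-n)$. At levels $j$ and finer, (13) rescales exactly. The coefficients of $g'$ at coarser levels are controlled by (8), and we include them in $z$. This gives
$$\tau(e,I)+\mathbf W(g')=z+\sum\tau(e',I'),$$
$$\|z\|_\delta+[vg']_p\lesssim\kappa(e,I),\qquad\sum\kappa(e',I')\le\tfrac12\kappa(e,I).$$

Apply this to each new tail, and repeat. The total cost of the remaining tails at least halves in each round, so their sum tends to zero entrywise. The corrections converge in $[v\,\cdot]_p$, and hence in $L^1$ and $L^2$. Their sum $g^{e,I}$ satisfies
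$$\|\tau(e,I)+\mathbf W(g^{e,I})\|_\delta+[vg^{e,I}]_p\lesssim\kappa(e,I).\tag{14}$$

*Step 3: The feature.* Take any nonzero $b_0\in\mathcal S_0$. Apply (13) with $e=0$, $g=b_0$ and a new level $j_1$, and set
$$b=b_0+\sum_Ig^{e_I,I}.$$
By (14), $\|\mathbf W(b)\|_\delta$ and $[vb]_p$ are finite. Also $\hat b(0)=0$, by convergence in $L^1$. These facts imply both conditions of Definition 3. Finally,
$$\|b-b_0\|_2\lesssim\sum_I\kappa(e_I,I)^{1/p}\lesssim\sum_{j\ge j_1}2^{j(\delta/p+1-m)},$$
with constants independent of the new $j_1$. For large $j_1$ this gives $b\ne0$. ∎
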